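# Debiasing Counterfactual Generators by Transport: Coupling-Sensitive Double Robustness and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual generator turns confounded data into samples from an interventional distribution. Guan, Balasubramanian and Kasiviswanathan (2026) showed that the displacement of the source–target coupling controls the discretization error of a flow-based generator. We ask what the displacement does to its confounding bias. In their architecture, a short coupling can cancel the doubly robust correction entirely. When the transport instead runs from synthetic to real outcomes, a short coupling *creates* double robustness, with no correction term in the loss. The bias is then at most the propensity error times the sum of the outcome-model error and the displacement.

Our main theorem is a finite-sample version of this bound for arbitrary transport procedures, without smoothness or complexity assumptions. With optimal transport and sufficiently accurate nuisance models, it gives one probability distribution that is semiparametrically efficient for every Lipschitz mean. We also prove a matching lower bound for all generators. In outcome dimension $d\ge3$, their minimax error for a Lipschitz mean has order
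$$
\sqrt{d/n}+\varepsilon_\alpha\varepsilon_{\rm pred}+\min\{\varepsilon_{\rm pred},\ \varepsilon_\alpha\sqrt d\,n^{-1/d}\},
$$
where $\varepsilon_\alpha$ and $\varepsilon_{\rm pred}$ are the two nuisance errors. When both equal $n^{-1/4}$, root-$n$ generators exist exactly when $d\le4$.

## 1 Introduction

A counterfactual generator samples the outcomes that a population would have under a given treatment. It is trained once and then used for many questions, typically by averaging a function that was not known at training time. When the training data are observational, each such average can inherit confounding bias.

Let $C$ be the covariates, $A\in\{0,1\}$ the treatment indicator and $Y\in\mathbb R^d$ the outcome. Write $\pi(c)=\mathbb P(A=1\mid C=c)$, and let $P_c$ be the law of $Y$ given $C=c$ and $A=1$. The target is
$$
\mu=\int P_c\,d\mathbb P_C(c).
$$
Suppose we have an estimate $\widehat\alpha$ of $1/\pi$ with error $\varepsilon_\alpha$, and a prediction oracle $\widehat P_c$ with error $\varepsilon_{\rm pred}$. From $2n$ observations, augmented inverse propensity weighting (AIPW; Robins et al., 1994) forms
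$$
\frac1{2n}\sum_{i=1}^{2n}\Big[\widehat P_{C_i}+A_i\widehat\alpha(C_i)\big(\delta_{Y_i}-\widehat P_{C_i}\big)\Big].\tag{1}
$$
This estimates each Lipschitz mean with error of order $n^{-1/2}+\varepsilon_\alpha\varepsilon_{\rm pred}$. It is a signed measure, however, and cannot be sampled.

Recent generators therefore place (1) inside a training loss. DoubleGen (Luedtke and Fukumizu, 2025) does so for general loss-based models. Dance et al. (2026) start the flow from observed outcomes and shorten its paths by optimal transport. They note that estimating the coupling adds an error which their correction does not remove at first order. Guan et al. (2026) prove that short couplings reduce the Euler error. Their statistical bound contains the oracle error divided by the entropic regularization, so it worsens as the coupling gets shorter. In both works, short paths are paid for with robustness. Appendix A gives further comparisons.

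Our question is whether the coupling can itself remove confounding bias, and whether the generated distribution can then be as accurate as (1). Examples 1 and 2 in Section 2.2 show that the role of displacement depends on the direction of transport. Starting from observed outcomes, a short coupling preserves their confounding. Starting from synthetic outcomes, it preserves the covariate distribution at which they were drawn, and we are free to choose that distribution. We obtain the following results.

- **Double Robustness From Displacement.** Ordinary propensity-weighted flow matching from synthetic to real outcomes has bias at most $\varepsilon_\alpha(\varepsilon_{\rm pred}+D)$, where $D$ is the displacement of the sampler.
- **Finite-Sample Efficiency.** A minibatch generator matches the infeasible AIPW estimator with true nuisances, up to a second-order remainder controlled by $D$. The transport procedure may be arbitrarily unstable.
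- **Minimax Rates for Generators.** For $d\ge3$ we determine the best error of any generator, without logarithmic gaps and with constants independent of $d$. This gives a necessary and sufficient condition on polynomial nuisance rates for efficient generation.

## 2 Problem Setup and Method

We state the assumptions, compare the two directions of transport at the population level, and then define the finite-sample generator.

### 2.1 Observations and Fitted Models

We observe $2n$ independent copies of $(C,A,Y)$, where $C$ takes values in any standard Borel space. The models $\widehat\alpha$ and $\widehat P$ are fitted on separate data and treated as fixed.

**Assumption 1 (Support and Overlap).** Each $P_c$ and $\widehat P_c$ is supported on $\mathcal Y=[-1,1]^d$. For some $\pi_{\min}\in(0,1/4]$, we have $\pi\ge\pi_{\min}$ and $1\le\widehat\alpha\le\pi_{\min}^{-1}$.

**Assumption 2 (Nuisance Accuracy).** With $r=\widehat\alpha\pi$,
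$$
\mathbb E\,(r(C)-1)^2\le\varepsilon_\alpha^2,\qquad \mathbb E\,W_1(P_C,\widehat P_C)^2\le\varepsilon_{\rm pred}^2 .
$$

These are the assumptions of Guan et al. after clipping $\widehat\alpha$, which can only reduce $|r-1|$. We write $\varepsilon_{\rm pred,2}$ for the oracle error with $W_2$ in place of $W_1$. Constants in $\lesssim$ and $\asymp$ depend only on $\pi_{\min}$.

Let $\mathcal F$ be the set of 1-Lipschitz functions with $f(0)=0$. For a signed measure $\xi$, write $\xi f=\int f\,d\xi$ and $\|\xi\|_*=\sup_{f\in\mathcal F}|\xi f|$. Thus $W_1(\beta,\beta')=\|\beta-\beta'\|_*$.

Put $\bar r=\mathbb E\,r(C)$ and $d\mathbb P^r=(r/\bar r)\,d\mathbb P_C$. The density $r/\bar r$ lies in $[\pi_{\min}^2,\pi_{\min}^{-2}]$. When treated units are weighted by $\widehat\alpha$, their real and synthetic outcomes have laws
$$
\mu_r=\int P_c\,d\mathbb P^r(c),\qquad \nu_r=\int\widehat P_c\,d\mathbb P^r(c).
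$$
Both can be sampled without knowing $r$.

### 2.2 The Direction of Transport

Let $(Y_0,Y_1)$ be a coupling on $\mathcal Y^2$, and put $D_p=(\mathbb E\|Y_1-Y_0\|^p)^{1/p}$. For $\sigma>0$ and an independent standard Gaussian $G$, let $q_t$ be the density of $X_t=(1-t)Y_0+tY_1+\sigma G$. Flow and score matching learn $v_t(x)=\mathbb E[Y_1-Y_0\mid X_t=x]$ and $s_t=\nabla\log q_t$. For $\tau\ge0$, the sampler is
$$
dZ_t=\big(v_t+\tfrac{\tau^2}2s_t\big)(Z_t)\,dt+\tau\,dB_t .\tag{2}
$$
If $Z_0\sim q_0$, then $Z_t\sim q_t$ for all $t$ (Albergo et al., 2025; Guan et al., 2026). We write $\phi_\sigma=\mathcal N(0,\sigma^2I_d)$.

Guan et al. compute an entropic coupling, with regularization $\varepsilon_{\rm OT}$, between the observed law $\mu_0=\mathbb P_{Y\mid A=1}$ and the plug-in law $\int\widehat P_c\,d\mathbb P_C$. They keep its kernel $Q(dy_0\mid y_1)$, train with a doubly robust loss, and start (2) from $\mu_0*\phi_\sigma$. The first example shows that a first-order oracle term in their analysis is unavoidable.

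**Example 1.** Let $Y=C\in\{-1,1\}$, with $\mathbb P(C=1)=1/3$, $\pi(1)=1/2$ and $\pi(-1)=1/4$. Then $\mu_0$ has mean $0$ and $\mu$ has mean $-1/3$. Take the exact propensity and the incorrect oracle $\widehat P_c\equiv\mu_0$. Run the procedure above with infinite data, exact fields, no discretization and $\tau^2=\sigma D_5$. With the independent coupling, the output has mean $-1/3$. As $\varepsilon_{\rm OT}\to0$, its mean tends to $0$, so none of the confounding is removed.

Now start from synthetic outcomes. Let $\kappa_c$ be the output law of any sampler whose input is drawn from $\widehat P_c$.

**Proposition 1 (Bias of an Arbitrary Sampler).** Under Assumption 2, with $D^2=\mathbb E\,W_1(\kappa_C,\widehat P_C)^2$,
$$
W_1\Big(\int\kappa_c\,d\mathbb P_C,\ \mu\Big)\le\bar r\,W_1\Big(\int\kappa_c\,d\mathbb P^r,\ \mu_r\Big)+\varepsilon_\alpha(\varepsilon_{\rm pred}+D).
$$

The first term concerns only the weighted treated population, and vanishes if the sampler carries $\nu_r$ to $\mu_r$. So we can train on the treated units and run the sampler on everyone.

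**Corollary 1 (Double Robustness Without a Correction Term).** Under Assumptions 1 and 2, let $(Y_0,Y_1)$ be any coupling of $\nu_r$ and $\mu_r$. Start (2) from $(\int\widehat P_c\,d\mathbb P_C)*\phi_\sigma$. Then
$$
W_1\big(\mathcal L(Z_1),\,\mu*\phi_\sigma\big)\lesssim\varepsilon_\alpha\Big[\varepsilon_{\rm pred}+D_2+\sqrt d\Big(\tau+\frac{\tau^2}{2\sigma}\Big)\Big].
$$
For the quadratic optimal coupling and $\tau=0$, the bound is $\lesssim\varepsilon_\alpha\varepsilon_{\rm pred,2}$.

The dependence on displacement cannot be improved, even with an exact oracle.

**Example 2.** Let $Y=C$ be uniform on $\{-1,1\}$, let $\widehat P_c=P_c$, and let $r(c)=1+\varepsilon_\alpha c$ with $\varepsilon_\alpha\le1/2$. Consider the sampler that redraws its input from $\mu_r$ with probability $\lambda$ and otherwise keeps it. It carries $\nu_r$ to $\mu_r$ and has $D\le2\lambda$. Its output has mean $\lambda\varepsilon_\alpha\ge\varepsilon_\alpha D/2$, whereas $\mu$ has mean zero.

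### 2.3 A Minibatch Generator

For a learned sampler, the first term in Proposition 1 is generally of order $n^{-1/d}$ or larger. The following construction avoids this loss for individual means.

Split the observations into two folds of size $n$. For a fold $I$, let $I'$ be the other fold, and put
$$
w_i=A_i\widehat\alpha(C_i),\qquad \bar w_I=\frac1n\sum_{i\in I}w_i,\qquad \bar\mu_I=\frac1{n\bar w_I}\sum_{i\in I}w_i\delta_{Y_i},
$$
with $\bar\mu_I=\delta_0$ if $\bar w_I=0$.

A *transport rule* is any measurable, possibly randomized procedure of the following form. It receives the covariates $(C_i)_{i\in S}$ of a nonempty batch $S$ and a finitely supported target law $\bar\mu$. It returns one point of $\mathcal Y$ for each $i\in S$. Let $\kappa_i^S$ be the law of that point given the inputs. A typical rule draws $\widehat Y_i\sim\widehat P_{C_i}$ and moves these points toward $\bar\mu$, using a transport plan or a flow trained on the batch.

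**Algorithm 1 (Minibatch Transport Generator).** Set $\theta=\pi_{\min}/2$. To generate one sample:

1. Draw $J$ uniformly from all $2n$ units, treated or not. Let $I$ be its fold.
2. Put each $i\in I$ into $S$ independently with probability $\theta w_i$.
3. Apply the rule to the batch $S\cup\{J\}$ with target $\bar\mu_{I'}$. Return the point assigned to $J$.

Let $\widehat\mu$ be the law of the output given the data. The rule enters our bounds only through its *displacement* $D$ and its *fit error* $\gamma$:
$$
D^2=\mathbb E\,W_1\big(\kappa_J^{S\cup\{J\}},\widehat P_{C_J}\big)^2,\qquad
\gamma=\mathbb E\,W_1\Big(\frac1{|S|}\sum_{i\in S}\kappa_i^S,\ \bar\mu_{I'}\Big).
$$
An empty $S$ contributes zero to $\gamma$. For a trained flow, $\gamma$ collects the in-sample effects of smoothing, optimization and discretization. We use two rules with $\gamma=0$.

- The **entropic rule** draws $\widehat Y_i\sim\widehat P_{C_i}$. It computes the transport plan from the uniform law on $S$ to $\bar\mu$, with cost $\|\widehat Y_i-y\|^2$ and entropic regularization $\varepsilon_{\rm OT}\ge0$. It then samples from row $i$ of the plan.
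- The **optimal rule** minimizes $\sum_{i\in S}W_1(\kappa_i,\widehat P_{C_i})^2$ over probability measures $\kappa_i$ whose average is $\bar\mu$. This is a finite-dimensional convex program.

## 3 Coupling-Dependent Bias and Minimax Guarantees

We first bound the error of Algorithm 1 in terms of $D$. We then bound $D$ and compare the result with the best error available to any generator.

### 3.1 Coupling-Dependent Finite-Sample Error

Our benchmark is AIPW with the true nuisances,
$$
\mu^\circ=\frac1{2n}\sum_{i=1}^{2n}\Big[P_{C_i}+\frac{A_i}{\pi(C_i)}\big(\delta_{Y_i}-P_{C_i}\big)\Big].
$$
For each $f$, the infeasible estimator $\mu^\circ f$ is unbiased and attains the semiparametric variance bound. Define
$$
\ell_n=\sqrt d\,\sum_{k\ge1}2^{-k}\min\{1,(2^{kd}/n)^{1/2}\}.
$$
Splitting the sum where $2^{kd}$ crosses $n$ gives $\ell_n\asymp\sqrt d\,n^{-1/d}$ for $d\ge3$. It gives $\ell_n\lesssim n^{-1/2}$ for $d=1$ and $\ell_n\lesssim n^{-1/2}\log(2n)$ for $d=2$.

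**Theorem 1 (Coupling-Sensitive Double Robustness).** Under Assumptions 1 and 2, for every transport rule,
$$
\sup_{f\in\mathcal F}\mathbb E\,|\widehat\mu f-\mu^\circ f|\lesssim\gamma+\big(\varepsilon_\alpha+n^{-1/2}\big)\big(\varepsilon_{\rm pred}+D+\sqrt{d/n}\big),\tag{3}
$$
and
$$
\mathbb E\,W_1(\widehat\mu,\mu)\lesssim\ell_n+\gamma+\varepsilon_\alpha(\varepsilon_{\rm pred}+D).\tag{4}
$$

The theorem assumes no continuity, stability or bounded complexity of the rule. In particular, it covers unregularized optimal transport.

**Proposition 2 (Displacement Bounds).** Under Assumptions 1 and 2:

1. The optimal rule has $D\lesssim\varepsilon_{\rm pred}+\ell_n$.
2. For $d\ge5$, the entropic rule has $D\lesssim\varepsilon_{\rm pred,2}+\ell_n+\sqrt{\varepsilon_{\rm OT}\log n}$.

In part 1, the term $2^{kd}$ in $\ell_n$ may be replaced by the number of level-$k$ dyadic cells with positive $\mu$-mass. The rule thus adapts to the dimension of the support.

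**Remark 1 (Wasserstein Rate).** For fixed $d\ge3$, the optimal rule has $W_1$ error $O(n^{-1/d}+\varepsilon_\alpha\varepsilon_{\rm pred})$. The first term is unavoidable even in ordinary distribution estimation (Singh and Póczos, 2018), and the second by Theorem 2 below. Accuracy $\varepsilon$ thus needs $n$ of order $\varepsilon^{-d}$ and a small product of nuisance errors. The guarantee of Guan et al. for their neural sampler needs $n$ of order $\varepsilon^{-(2d+9)(d+5)/2}$ and a negligible oracle training error. Projecting (1) onto probability measures also attains the optimal $W_1$ rate, but that argument does not give (3).

**Remark 2 (Training a Single Flow).** With the entropic rule, each run of Algorithm 1 pairs $\widehat Y_J$ with an output. Given the data, these pairs are independent draws from a coupling of the empirical plug-in law and $\widehat\mu$. Flow matching on them uses a nonnegative loss, and the exact flow ends at $\widehat\mu*\phi_\sigma$. The sampler starts from the source on which it was trained, so there is no coupling-replacement error.

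### 3.2 Minimax Rates and Efficient Generation

A *generator* is any possibly randomized map from the data to probability measures on $\mathcal Y$. Define
$$
R^{+}=\sup_{\widehat\alpha,\widehat P}\ \inf_{\widehat\mu}\ \sup_{\mathbb P}\ \sup_{f\in\mathcal F}\ \mathbb E\,|\widehat\mu f-\mu f| .
$$
The outer supremum is over covariate spaces and fitted models, the infimum is over generators, and $\mathbb P$ ranges over laws satisfying Assumptions 1 and 2. Define $R^{\pm}$ in the same way, allowing signed measures.

**Theorem 2 (Minimax Error of Counterfactual Generators).** Let $d\ge3$, $n\ge1$, $0\le\varepsilon_\alpha\le1$ and $0\le\varepsilon_{\rm pred}\le2\sqrt d$. Then
$$
R^{\pm}\asymp\sqrt{d/n}+\varepsilon_\alpha\varepsilon_{\rm pred},\qquad
R^{+}\asymp R^{\pm}+\min\{\varepsilon_{\rm pred},\ \varepsilon_\alpha\sqrt d\,n^{-1/d}\}.
$$
Algorithm 1 with the optimal rule attains the order of $R^+$ when $\varepsilon_{\rm pred}\ge\varepsilon_\alpha\sqrt d\,n^{-1/d}$. Otherwise the plug-in generator $\frac1{2n}\sum_i\widehat P_{C_i}$ attains it.

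The rate for $R^\pm$ is the known structure-agnostic rate for a treatment effect (Jin and Syrgkanis, 2024), included for comparison. The extra term in $R^+$ shows that the displacement cost in Theorem 1 is shared by every method that improves on the plug-in generator in the worst case.

**Corollary 2 (Threshold for Efficient Generation).** Fix $d\ge3$. Let $\varepsilon_\alpha=n^{-a}$ and $\varepsilon_{\rm pred}=n^{-b}$, with $a\ge0$ and $0<b<1/2$. Uniformly over fitted models, laws and $f\in\mathcal F$:

1. A generator can achieve $\mathbb E|\widehat\mu f-\mu f|=O(n^{-1/2})$ if and only if $a+\min\{b,1/d\}\ge1/2$.
2. A generator can achieve $\mathbb E|\widehat\mu f-\mu^\circ f|=o(n^{-1/2})$ if and only if $a+\min\{b,1/d\}>1/2$.

In both cases Algorithm 1 with the optimal rule does so.

For signed estimators the root-$n$ condition is $a+b\ge1/2$. The familiar choice $a=b=1/4$ therefore suffices for generators exactly when $d\le4$; the cases $d\le2$ follow from (3) and Proposition 2.

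At the other extreme, if $d\ge\max\{3,\log n\}$, Theorem 2 gives $R^+\asymp\sqrt{d/n}+\min\{\varepsilon_{\rm pred},\sqrt d\,\varepsilon_\alpha\}$. No generator then has a better worst-case rate than the better of plug-in sampling and propensity-weighted resampling.

## 4 Conclusion

Coupling displacement governs confounding bias as well as discretization error. When synthetic outcomes are transported to real ones, it multiplies the propensity error, so short paths and double robustness are compatible. Optimal transport gives an efficient generator whenever polynomial nuisance rates in the range of Corollary 2 allow one.

Two limitations remain. The choice between the two generators in Theorem 2 requires knowing which regime holds. Also, (3) uses the insertion step of Algorithm 1, so a flow trained on treated units alone is covered only by Proposition 1.

## References

- Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*.
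- Albergo, M., Boffi, N. and Vanden-Eijnden, E. (2025). Stochastic interpolants: a unifying framework for flows and diffusions. *JMLR*.
- Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica*.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*.
- Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024). Kernel debiased plug-in estimation. *ICML*.
- Dance, H., Xi, J., Orbanz, P. and Bloem-Reddy, B. (2026). Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665.
- Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*
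- Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*
- Guan, Y., Balasubramanian, K. and Kasiviswanathan, S. P. (2026). Counterfactual generation via flow matching: coupling-sensitive end-to-end rates. arXiv:2610.01193.
- Jacob, P. and Thiery, A. (2015). On nonnegative unbiased estimators. *Annals of Statistics*.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Little, R. (1988). Missing-data adjustments in large surveys. *J. Bus. Econ. Statist.*
- Luedtke, A. and Fukumizu, K. (2025). DoubleGen: debiased generative modeling of counterfactuals. arXiv:2509.16842.
- Pooladian, A.-A. et al. (2023). Multisample flow matching: straightening flows with minibatch couplings. *ICML*.
- Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
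- Singh, S. and Póczos, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
- Soloff, J., Barber, R. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR*.
- Tong, A. et al. (2024). Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*.
- van der Laan, M. and Rubin, D. (2006). Targeted maximum likelihood learning. *Int. J. Biostatistics*.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zenati, H., Bozkurt, B. and Gretton, A. (2025). Doubly-robust estimation of counterfactual policy mean embeddings. arXiv:2506.02793.

---

# Appendix

## A Additional Related-Work Details

The table compares the guarantees closest to ours.

| Work | Quantity controlled | Coupling analyzed | Nuisance term |
|---|---|---|---|
| Luedtke and Fukumizu (2025) | Divergence of the generated law | Independent | Product, added to model complexity |
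| Dance et al. (2026) | Gradient of the training loss | Independent or fixed | Product |
| Guan et al. (2026) | $W_1$ error of the generated law | Learned | First order in the oracle error |
| This work | Every Lipschitz mean, and $W_1$ | Learned | $\varepsilon_\alpha(\varepsilon_{\rm pred}+D)$ |

Seeking one estimate that is efficient for many functionals is the plug-in problem of Bickel and Ritov (2003). Cho et al. (2024) debias many parameters at once under conditions on the updated fit. Zenati et al. (2025) sample from a doubly robust kernel embedding, which controls test functions in a reproducing kernel Hilbert space. To our knowledge, neither the displacement bound nor the threshold in Corollary 2 has appeared before.

Several ingredients are borrowed.

- Proposition 1 is the basic identity of targeted learning (van der Laan and Rubin, 2006), with transport as the targeting step.
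- Fitting a transport in one population and applying it in another underlies changes-in-changes (Athey and Imbens, 2006).
- Replacing predictions by real outcomes resembles predictive mean matching (Little, 1988). The term $n^{-1/d}$ resembles the matching bias of Abadie and Imbens (2006). Here $d$ is the outcome dimension, and the term is multiplied by $\varepsilon_\alpha$.
- Minibatch couplings for flows are due to Pooladian et al. (2023) and Tong et al. (2024). The optimal rule is a weak transport problem in the sense of Gozlan et al. (2017).
- Inserting the query into the batch is the device of conformal prediction (Vovk et al., 2005). Lemma 2 is in the spirit of the stability of bagging (Soloff et al., 2024).
- Jacob and Thiery (2015) study a different obstruction to nonnegative unbiased estimation.

## B Reader's Guide and Proof Roadmap

Appendix C proves the population statements. Appendix D proves Theorem 1 from two lemmas. The first shows that the generator solves the AIPW estimating equation for all test functions at once. The second shows that subsampling controls the dependence between matches. Appendix E bounds the displacement. Appendix F proves the lower bounds, whose new step uses the fact that adding observations can decrease a counterfactual probability.

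We abbreviate $P_j=P_{C_j}$, $\widehat P_j=\widehat P_{C_j}$, $\pi_j=\pi(C_j)$ and $r_j=r(C_j)$. Let $\mathcal Q_k$, for $k\ge0$, be the nested partitions of $\mathcal Y$ into $2^{kd}$ dyadic cubes.

## C Proofs for Section 2

For a coupling on $\mathcal Y^2$, the Jacobians of $v_t$ and $s_t$ are affine functions of conditional covariances of bounded variables. The drift in (2) is therefore globally Lipschitz, and (2) defines a Markov kernel.

Recall that $s_t(x)=-\mathbb E[G\mid X_t=x]/\sigma$. If $Z_0\sim q_0$, Jensen's inequality bounds the $L^2$ norms of $v_t(Z_t)$ and $s_t(Z_t)$ by $D_2$ and $\sqrt d/\sigma$. Hence
$$
\big(\mathbb E\|Z_1-Z_0\|^2\big)^{1/2}\le D_2+\sqrt d\Big(\tau+\frac{\tau^2}{2\sigma}\Big).\tag{5}
$$

**Proof of Example 1.** The observed and plug-in laws are both uniform. The entropic kernel $Q$ therefore flips the sign with probability $q=(1+e^{4/\varepsilon_{\rm OT}})^{-1}$.

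Since the propensity is exact, the population doubly robust losses are the ordinary losses for $Y_1\sim\mu$ and $Y_0\sim Q(\cdot\mid Y_1)$. This coupling has $D_2\le D_5=2q^{1/5}$. For the independent coupling, $q=1/2$ and $Y_0\sim\mu_0$, so the output is $\mu*\phi_\sigma$.

For any $q$, the law of $Y_0$ gives each sign mass at least $1/3$. Thus $\mu_0*\phi_\sigma\le\frac32q_0$. The sampler starts with mean zero, so (5) gives
$$
|\mathbb EZ_1|\le\tfrac32\big(\tfrac32D_5+\sqrt{\sigma D_5}\big),
$$
which tends to zero with $\varepsilon_{\rm OT}$. ∎

**Proof of Proposition 1.** Write
$$
\int(\kappa_c-P_c)\,d\mathbb P_C=\bar r\int(\kappa_c-P_c)\,d\mathbb P^r+\int(1-r)(\kappa_c-P_c)\,d\mathbb P_C .
$$
Take $\|\cdot\|_*$. Bound the last term by Cauchy–Schwarz, using $W_1(\kappa_c,P_c)\le W_1(\kappa_c,\widehat P_c)+W_1(\widehat P_c,P_c)$. ∎

**Proof of Corollary 1.** Apply Proposition 1 to $P_c*\phi_\sigma$ and $\widehat P_c*\phi_\sigma$. Convolution does not increase the oracle error. The first term vanishes because (2) carries $\nu_r*\phi_\sigma$ to $\mu_r*\phi_\sigma$. Since $\mathbb P_C\le\pi_{\min}^{-2}\mathbb P^r$, the displacement is at most $\pi_{\min}^{-1}$ times the right side of (5). ∎

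## D Proof of Theorem 1

Let $S$ denote the random batch of the fold under discussion, and put $B_i=\mathbf 1\{i\in S\}$. Define
$$
\kappa_j=\kappa_j^{S\cup\{j\}},\qquad \widetilde P_j=\mathbb E[\kappa_j\mid\text{data}].
$$
Then $\widehat\mu=\frac1{2n}\sum_j\widetilde P_j$, and $\kappa_j$ does not depend on $B_j$. By Minkowski's inequality,
$$
\frac1{2n}\sum_j\mathbb E\,W_1(\kappa_j,P_j)^2\le(\varepsilon_{\rm pred}+D)^2.\tag{6}
$$

### D.1 The Estimating Equation

**Lemma 1 (Simultaneous Targeting).** There is a random signed measure $T_0$ with $\mathbb E\|T_0\|_*\le\gamma/\theta$ such that
$$
\frac1{2n}\sum_{j=1}^{2n}w_j\widetilde P_j=\frac12\big(\bar w_I\bar\mu_{I'}+\bar w_{I'}\bar\mu_I\big)+T_0 .
$$

**Proof.** Given the data, $B_j$ has mean $\theta w_j$ and is independent of $\kappa_j$. Therefore
$$
\theta\sum_{j\in I}w_j\widetilde P_j=\mathbb E\Big[\sum_{j\in S}\kappa_j^S\,\Big|\,\text{data}\Big]
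=\theta n\bar w_I\bar\mu_{I'}+\mathbb E\Big[\sum_{j\in S}(\kappa_j^S-\bar\mu_{I'})\,\Big|\,\text{data}\Big].
$$
Sum over the two folds and divide by $2n\theta$. The bound on $T_0$ follows from Jensen's inequality and $|S|\le n$. ∎

### D.2 Variance Under Subsampling

Changing one treatment indicator can change every match in a batch. Nevertheless, the next bound has the form it would have for uncorrelated summands.

**Lemma 2 (Variance Bound for Arbitrary Rules).** For every bounded measurable $g$ and each fold $I$,
$$
\mathbb E\Big(\sum_{j\in I}(w_j-r_j)(\widetilde P_j-P_j)g\Big)^2\le\pi_{\min}^{-2}\sum_{j\in I}\mathbb E\big((\kappa_j-P_j)g\big)^2 .
$$

**Proof.** Condition throughout on the fold $I'$ and the covariates in $I$. Put $t_i=\theta\widehat\alpha(C_i)\le1/2$. The pairs $(A_i,B_i)$, $i\in I$, are independent, with $\mathbb EA_i=\pi_i$ and $\mathbb E[B_i\mid A_i]=t_iA_i$.

The variable $h_j=(\kappa_j-P_j)g$ is a function of $(B_i)_{i\ne j}$. It therefore has an orthogonal expansion
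$$
h_j=\sum_{U\subseteq I\setminus\{j\}}c_{j,U}\prod_{i\in U}(B_i-t_i\pi_i),\qquad
\mathbb Eh_j^2=\sum_Uc_{j,U}^2\prod_{i\in U}t_i\pi_i(1-t_i\pi_i).
$$
Averaging over the batch replaces $B_i-t_i\pi_i$ by $t_i(A_i-\pi_i)$. The sum in the lemma is thus $\sum_{j,U}X_{j,U}$, where
$$
X_{j,U}=\widehat\alpha(C_j)(A_j-\pi_j)\,c_{j,U}\prod_{i\in U}t_i(A_i-\pi_i).
$$
Terms with different sets $V=U\cup\{j\}$ are orthogonal, and each $V$ arises from $|V|$ pairs $(j,U)$. Cauchy–Schwarz within each group gives
$$
\mathbb E\Big(\sum_{j,U}X_{j,U}\Big)^2\le\sum_{j,U}(|U|+1)\,\mathbb EX_{j,U}^2 .
$$
Now $t_i^2\pi_i(1-\pi_i)\le\frac12t_i\pi_i(1-t_i\pi_i)$, and $(|U|+1)2^{-|U|}\le1$. The right side is therefore at most $\pi_{\min}^{-2}\sum_j\mathbb Eh_j^2$. Taking expectations removes the conditioning. ∎

### D.3 Completion of the Proof

Write $\widetilde P_j=w_j\widetilde P_j+(1-w_j)P_j+(1-w_j)(\widetilde P_j-P_j)$ and apply Lemma 1. Since $\bar w_I\bar\mu_I=\frac1n\sum_{i\in I}w_i\delta_{Y_i}$, we obtain the exact decomposition
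$$
\widehat\mu=\mu^\circ+T_0+T_1+T_2+T_3+T_4,
$$
where
$$
\begin{aligned}
T_1&=\frac1{2n}\sum_j\frac{A_j}{\pi_j}(r_j-1)(\delta_{Y_j}-P_j),&
T_2&=\tfrac12(\bar w_I-\bar w_{I'})(\bar\mu_{I'}-\bar\mu_I),\\
T_3&=\frac1{2n}\sum_j(r_j-w_j)(\widetilde P_j-P_j),&
T_4&=\frac1{2n}\sum_j(1-r_j)(\widetilde P_j-P_j).
\end{aligned}
$$

*Step 1: a fixed test function.* Let $f\in\mathcal F$, so that $|f|\le\sqrt d$ on $\mathcal Y$. The summands of $T_1f$ are independent and centered. Hence $\mathbb E|T_1f|\lesssim\varepsilon_\alpha\sqrt{d/n}$.

For $T_2$, note that $\mathbb E[\bar w_I\bar\mu_I]=\bar r\mu_r$ and
$$
\bar r(\bar\mu_I-\mu_r)=(\bar w_I\bar\mu_I-\bar r\mu_r)+(\bar r-\bar w_I)\bar\mu_I .
$$
Both expressions in parentheses on the right are centered averages of bounded independent terms. Thus $\mathbb E(\bar w_I-\bar r)^2\lesssim1/n$ and $\mathbb E((\bar\mu_I-\mu_r)f)^2\lesssim d/n$. Cauchy–Schwarz gives $\mathbb E|T_2f|\lesssim\sqrt d/n$.

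Lemma 2 and (6) give $\mathbb E|T_3f|\lesssim(\varepsilon_{\rm pred}+D)/\sqrt n$. Jensen's inequality, Cauchy–Schwarz and (6) give
$$
\mathbb E\|T_4\|_*\le\varepsilon_\alpha(\varepsilon_{\rm pred}+D).\tag{7}
$$
Adding these bounds to the bound on $T_0$ proves (3).

*Step 2: the Wasserstein bound.* Let $\xi=(\mu^\circ-\mu)+T_1+T_2+T_3$. Its total variation is $\lesssim1$. For every $k$, we also have $\mathbb E\sum_{Q\in\mathcal Q_k}\xi(Q)^2\lesssim1/n$, by the following three bounds.

- The vector of cell masses of $\mu^\circ-\mu+T_1$ is an average of independent centered vectors of bounded $\ell^1$ norm.
- We have $\sum_QT_2(Q)^2\le\frac12(\bar w_I-\bar w_{I'})^2$.
- For $T_3$, apply Lemma 2 to $g=\mathbf 1_Q$ and use $\sum_Q(\kappa_j(Q)-P_j(Q))^2\le2$.

It follows that $\mathbb E\sum_{Q\in\mathcal Q_k}|\xi(Q)|\lesssim\min\{1,(2^{kd}/n)^{1/2}\}$.

The center of a level-$k$ cell is at distance $2^{-k}\sqrt d$ from the center of its parent. Telescoping $f$ along these centers gives
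$$
\|\xi\|_*\le\sqrt d\sum_{k\ge1}2^{-k}\sum_{Q\in\mathcal Q_k}|\xi(Q)| .
$$
Hence $\mathbb E\|\xi\|_*\lesssim\ell_n$. Together with Lemma 1 and (7), this proves (4). ∎

## E Proof of Proposition 2

### E.1 A Dyadic Coupling

For laws $\beta,\beta'$ on $\mathcal Y$, define the Hellinger distance at level $k$ by
$$
H_k(\beta,\beta')^2=\sum_{Q\in\mathcal Q_k}\big(\sqrt{\beta(Q)}-\sqrt{\beta'(Q)}\big)^2 .
$$
It is nondecreasing in $k$ and at most $\sqrt2$. The next coupling follows Dereich et al. (2013). We need a bound on its conditional mean displacement.

**Lemma 3 (Conditional Displacement).** There is a coupling $(X,X')$ of $\beta$ and $\beta'$ such that, with $L(x)=\mathbb E[\|X-X'\|\mid X=x]$,
$$
\|L\|_{L^2(\beta)}\le16\sqrt d\sum_{k\ge1}2^{-k}H_k,\qquad
\mathbb E\|X-X'\|^2\le64d\sum_{k\ge1}4^{-k}H_k .
$$

**Proof.** Draw $X\sim\beta$. Let $Q_k$ be its level-$k$ cell, and put $\rho_k=\beta'(Q_k)/\beta(Q_k)$. We choose the cells of $X'$ one level at a time.

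Suppose $X'$ has been placed in $Q_{k-1}$, so that $\rho_{k-1}>0$. With probability $\min\{1,\rho_k/\rho_{k-1}\}$, place it in $Q_k$. Otherwise choose a child $Q$ of $Q_{k-1}$ with probability proportional to $(\beta'(Q\mid Q_{k-1})-\beta(Q\mid Q_{k-1}))_+$, draw $X'\sim\beta'(\cdot\mid Q)$, and stop. If the process never stops, set $X'=X$.

Whether step $k$ is reached depends on $X$ only through $Q_{k-1}$. Each step is therefore a maximal coupling of the two conditional laws of the child cell. By induction, $X'$ has the cell probabilities of $\beta'$ at every level, so $X'\sim\beta'$.

Given $X$, the probability of stopping at step $k$ is zero if $\rho_{k-1}=0$. Otherwise it is at most
$$
\Big(1-\frac{\rho_k}{\rho_{k-1}}\Big)_+\le(1-\rho_k)_++\Big(1-\frac1{\rho_{k-1}}\Big)_+\le2|1-\sqrt{\rho_k}|+2|1-\sqrt{\rho_{k-1}}| .
$$
Its $L^2(\beta)$ norm is thus at most $2H_k+2H_{k-1}\le4H_k$. On stopping at step $k$, both points lie in $Q_{k-1}$, which has diameter $4\sqrt d\,2^{-k}$. Summing over $k$ gives both bounds. ∎

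### E.2 Completion of the Proof

*Step 1: removing the inserted unit.* Given the covariates and the other fold, $B_j$ is independent of $\kappa_j$ and has mean $\theta r_j\ge\theta\pi_{\min}$. Hence, for each fold,
$$
\sum_{j\in I}\mathbb E\,W_1(\kappa_j,\widehat P_j)^2\lesssim\mathbb E\sum_{j\in S}W_1(\kappa_j^S,\widehat P_j)^2 .\tag{8}
$$
From now on, condition only on $S$, with $s=|S|\ge1$. The covariates $(C_j)_{j\in S}$ are then independent draws from $\mathbb P^r$, independent of the fold $I'$.

*Step 2: Hellinger bounds.* Let $\beta$ be either $\frac1s\sum_{j\in S}P_j$ or $\frac1s\sum_{j\in S}\delta_{Y_j'}$, where the $Y_j'\sim P_j$ are drawn independently. In both cases $\beta(Q)$ is an average of $s$ independent $[0,1]$-valued variables with mean $\mu_r(Q)$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$,
$$
\mathbb EH_k(\beta,\mu_r)^2\le2^{kd}/s .
$$
For the target law, consider the vectors with entries $x_Q=(\bar w_{I'}\bar\mu_{I'}(Q)/\bar r)^{1/2}$ and $y_Q=\mu_r(Q)^{1/2}$. The same inequality gives $\mathbb E\|x-y\|^2\lesssim2^{kd}/n$. Since $\|y\|=1$,
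$$
H_k(\bar\mu_{I'},\mu_r)=\big\|x/\|x\|-y\big\|\le2\|x-y\|.
$$
The resulting bound on $H_k$ also holds when $x=0$. Combining these estimates,
$$
\mathbb EH_k(\beta,\bar\mu_{I'})^2\lesssim\frac ns\min\{1,2^{kd}/n\}.\tag{9}
$$
Only cells with positive $\mu_r$-mass enter the variance sums. Since $\mu_r$ and $\mu$ have the same null sets, $2^{kd}$ may be replaced by the number of cells charged by $\mu$.

*Step 3: the optimal rule.* Take $\beta=\frac1s\sum_{j\in S}P_j$ and $\beta'=\bar\mu_{I'}$ in Lemma 3. Let $K$ be the conditional law of $X'$ given $X$. The measures $P_jK$ have average $\bar\mu_{I'}$, so they are feasible. By Jensen's inequality,
$$
\sum_{j\in S}W_1(P_jK,P_j)^2\le\sum_{j\in S}(P_jL)^2\le s\|L\|_{L^2(\beta)}^2 .
$$
Lemma 3, Minkowski's inequality and (9) bound the expectation of the right side by a constant times $n\ell_n^2$. Also $\mathbb E\sum_{j\in S}W_1(P_j,\widehat P_j)^2\lesssim s\,\varepsilon_{\rm pred}^2$. The expected optimal cost is therefore $\lesssim n(\varepsilon_{\rm pred}^2+\ell_n^2)$, and (8) proves part 1.

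*Step 4: the entropic rule.* By Jensen's inequality, $\frac1s\sum_{j\in S}W_1(\kappa_j^S,\widehat P_j)^2$ is at most the quadratic cost of the plan, averaged over the oracle draws.

Any plan with $s$ rows has mutual information at most $\log s$. The cost of the entropic plan is therefore at most
$$
W_2\Big(\frac1s\sum_{j\in S}\delta_{\widehat Y_j},\ \bar\mu_{I'}\Big)^2+\varepsilon_{\rm OT}\log s .
$$
Couple each $\widehat Y_j$ optimally with $Y_j'\sim P_j$, and put $\beta=\frac1s\sum_{j\in S}\delta_{Y_j'}$. Replacing the synthetic empirical law by $\beta$ costs $\lesssim\varepsilon_{\rm pred,2}^2$ in expectation. For $d\ge5$, Lemma 3 and (9) give
$$
\mathbb EW_2(\beta,\bar\mu_{I'})^2\lesssim d\sqrt{\frac ns}\sum_{k\ge1}4^{-k}\min\{1,(2^{kd}/n)^{1/2}\}\lesssim\frac ns\,d\,n^{-2/d}.
$$
Multiplying by $s$ and applying (8) proves part 2. ∎

## F Proof of Theorem 2

### F.1 Upper Bounds

Applied to $f\in\mathcal F$, the signed estimator (1) has variance $\lesssim d/n$. Its bias is $\mathbb E[(r(C)-1)(P_C-\widehat P_C)f]$, which is at most $\varepsilon_\alpha\varepsilon_{\rm pred}$ in absolute value.

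The plug-in generator has error at most $\varepsilon_{\rm pred}+\sqrt{d/n}$.

For Algorithm 1 with the optimal rule, combine (3), Proposition 2 and $\mathbb E|\mu^\circ f-\mu f|\lesssim\sqrt{d/n}$. Since $\varepsilon_{\rm pred}+\ell_n\lesssim\sqrt d$, its error is $\lesssim\sqrt{d/n}+\varepsilon_\alpha(\varepsilon_{\rm pred}+\ell_n)$.

### F.2 The Displacement Lower Bound

In all the constructions below, $\widehat\alpha\equiv2$ and untreated units have a constant outcome.

**Lemma 4 (Bias of Any Generator).** There are fitted models such that every generator satisfies, for some admissible law and some $f\in\mathcal F$,
$$
|\mathbb E\widehat\mu f-\mu f|\gtrsim\min\{\varepsilon_{\rm pred},\ \varepsilon_\alpha\sqrt d\,n^{-1/d}\}.
$$

**Proof.** *Step 1: outcomes and test functions.* Put
$$
m=8n,\qquad \ell=\tfrac15\sqrt d\,(m+1)^{-1/d},\qquad \eta=\min\{\varepsilon_\alpha,\varepsilon_{\rm pred}/\ell\}\le1 .
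$$
A ball of radius $2\ell$ has volume at most $(10\ell/\sqrt d)^d=2^d/(m+1)$. A maximal packing of $\mathcal Y$ therefore contains points $y_0,\dots,y_m$ at mutual distances at least $2\ell$.

For $j\ge1$, let $x_j$ lie on the segment from $y_j$ to $y_0$, at distance $\ell$ from $y_j$. Define $g_j(y)=(\ell-\|y-y_j\|)_+$. Then $g_j(y_j)=\ell$, and $g_j$ vanishes at every $x_i$ and every other $y_i$. The $g_j$ are positive on disjoint balls, so every sum $\sum_j\pm g_j$ is 1-Lipschitz.

*Step 2: the laws.* Let $C\in\{0,\dots,m\}$. Take $\widehat P_0=\delta_{y_0}$, and take the oracle at $C=j\ge1$ to be uniform on $\{x_j,y_j\}$. For $\omega\in\{0,1\}^m$, let $\mathbb P^\omega$ assign the following masses within each stratum $j\ge1$.

| Observation | Mass |
|---|---|
| $C=j,\ A=0$ | $2/(8m)$ |
| $C=j,\ A=1,\ Y=y_j$ | $1/(8m)$ |
| $C=j,\ A=1,\ Y=x_j$ | $(1+\eta\omega_j)/(8m)$ |

Stratum $0$ receives the remaining mass, which is at least $3/8$. It has propensity $1/2$ and outcome $y_0$. In every stratum, $|r-1|\le\eta$ and the oracle's $W_1$ error is at most $\eta\ell$. All these laws are therefore admissible.

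*Step 3: adding observations lowers the target.* Suppose $\omega_j=0$, and let $\omega'$ differ from $\omega$ only in coordinate $j$. Put $h=\ell/(4m)$. The definition of the target gives
$$
\mu^\omega g_j=h,\qquad \mu^{\omega'}g_j=h\,\frac{4+\eta}{4+2\eta}\le h\Big(1-\frac\eta6\Big).\tag{10}
$$

*Step 4: a generator cannot follow.* In passing from $\omega$ to $\omega'$, only stratum $0$ loses mass, and it loses $\eta/(8m)$. Hence $\mathbb P^{\omega'}\ge(1-\frac\eta{3m})\mathbb P^\omega$ as measures. Because $\widehat\mu g_j\ge0$,
$$
\mathbb E_{\omega'}\widehat\mu g_j\ge\Big(1-\frac\eta{3m}\Big)^{2n}\mathbb E_\omega\widehat\mu g_j\ge\Big(1-\frac\eta{12}\Big)\mathbb E_\omega\widehat\mu g_j .\tag{11}
$$
This is the only use of nonnegativity.

Let $e_j(\omega)=\mathbb E_\omega\widehat\mu g_j-\mu^\omega g_j$. By (10) and (11),
$$
|e_j(\omega)|+|e_j(\omega')|\ge h\eta/12 .
$$
Average over $\omega$ and sum over $j$. Some $\omega$ then satisfies $\sum_j|e_j(\omega)|\ge mh\eta/24=\ell\eta/96$.

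For this $\omega$, take $f=\sum_j\operatorname{sign}(e_j(\omega))\,g_j$, shifted to vanish at the origin. Its bias is at least $\ell\eta/96$. Since $\ell\ge\sqrt d\,n^{-1/d}/45$, the lemma follows. ∎

### F.3 The Two Classical Terms

Let $y_\pm=\pm(1,\dots,1)$ and $f(y)=\langle y,y_+\rangle/\sqrt d$. Both bounds below also apply to signed estimators.

*The parametric term.* Take $C\in\{y_+,y_-\}$, treated outcome $Y=C$, propensity $1/2$ and exact fitted models. Up to a shift, $\mu f$ is $2\sqrt d$ times a Bernoulli mean. Its minimax absolute error has order $\sqrt{d/n}$.

*The product term.* We use the random-sign method of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Let the oracle be uniform on $\{y_+,y_-\}$. Let $C=(k,u)$ be uniform on $\{1,\dots,M\}\times\{-1,1\}$, and put
$$
\eta=\varepsilon_\alpha/2,\qquad \zeta=\varepsilon_{\rm pred}/(4\sqrt d).
$$
Both are at most $1/2$. Fix signs $z_1,\dots,z_M$ and write $z=uz_k$. Given $C$, a unit is untreated, treated with outcome $y_+$, or treated with outcome $y_-$, with respective probabilities
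$$
\tfrac14\big(2-2\eta z,\ \ 1+\eta z+\zeta z,\ \ 1+\eta z-\zeta z\big).
$$
Then $\pi\ge1/4$ and $|r-1|=\eta$, and the oracle error is at most $2\zeta\sqrt d$. These laws are admissible. For every choice of signs,
$$
\mu f=-\frac{\sqrt d\,\eta\zeta}{1-\eta^2}\le-\frac{\varepsilon_\alpha\varepsilon_{\rm pred}}8 .
$$
The null law with $\eta=\zeta=0$ is also admissible and has $\mu f=0$.

Draw the signs independently and uniformly. The displayed probabilities are affine in $z$. So when no two observations share an index $k$, the sample has its null distribution. The mixture and the null are thus within total variation $2n^2/M$.

For large $M$, Le Cam's two-point bound gives risk $\gtrsim\varepsilon_\alpha\varepsilon_{\rm pred}$. For a generator, $|\widehat\mu f|\le\sqrt d$, so its means under the mixture and the null differ by at most $4\sqrt d\,n^2/M$. Its worst-case bias is then also $\gtrsim\varepsilon_\alpha\varepsilon_{\rm pred}$.

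Taking the largest of the applicable lower bounds proves Theorem 2. ∎

**Proof of Corollary 2.** Since $b<1/2$, Theorem 2 gives $R^+=O(n^{-1/2})$ exactly when $a+b\ge1/2$ and $a+1/d\ge1/2$. Under these conditions, the bound in Appendix F.1 for Algorithm 1 is $O(n^{-1/2})$. If both inequalities are strict, (3) and Proposition 2 give a remainder of $o(n^{-1/2})$.

Conversely, $\mu^\circ f$ is unbiased, so a remainder of $o(n^{-1/2})$ forces a bias of $o(n^{-1/2})$. By Lemma 4 and Appendix F.3, this requires both inequalities to be strict. ∎
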